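# Algorithmic Hiring in Finite Pools: When Human–Algorithm Agreement Lowers Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many employers reserve shortlist seats for underrepresented groups and leave the final choice to a manager. Parasurama and Ipeirotis (2025) argue, in a Gaussian threshold model, that a balanced shortlist yields a smaller female share of hires when the screening algorithm is more correlated with the manager. We determine when this is true. For a fixed number of positions, we prove it for every finite pool, arbitrary continuous scores, any number of groups, and a class of reserve rules that includes equal selection and the Rooney Rule. Under positive dependence, the conclusion holds in second-order stochastic dominance. We measure agreement by the right-tail-increasing order and show that no weaker order suffices. For two groups, we identify exactly the reserve rules for which the conclusion holds, and we show that every other rule can push women below their share of applicants. Finally, with a fixed hiring threshold, the original claim holds if and only if that threshold is at least the midpoint of the two screening thresholds.

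## 1 Introduction

Employers who want a more diverse workforce often intervene at the shortlist. The Rooney Rule guarantees an interview to a minority candidate. An *equal selection* constraint goes further and requires as many women as men. In both cases a manager then hires from the shortlist without any constraint, so the effect of the policy depends on how the two evaluations are related.

Parasurama and Ipeirotis (2025), henceforth PI, model the algorithm's score and the manager's score as Gaussian with correlation $\theta$. Their main result, Proposition 1 of that paper, states that under equal selection the female share of hires decreases in $\theta$. The reasoning is that women, being fewer, are shortlisted at a lower cutoff, and a manager who agrees with the algorithm tends to undo this.

That analysis treats all cutoffs as constants. An actual search has a fixed number of interview slots and positions, and these numbers are small. The average posting in PI's data has about 36 shortlisted candidates and 2 offers. Cutoffs are then random, and the women's cutoff is sometimes the higher one, in which case agreement helps women. The overall effect is therefore a difference of two opposing terms. Real scores also need not be Gaussian, and real policies often mix reserved and open seats across several groups.

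We study a model with all of these features and obtain four findings:

1. If the reserves protect a set of groups, greater agreement lowers its expected number of hires. Under positive dependence, it also lowers the expectation of every increasing concave function of that number.
2. Under equal selection, one algorithm yields at least as much diversity as another in every pool if and only if it is lower in the right-tail-increasing order. Rank correlation does not determine the comparison.
3. With two groups, the conclusion holds exactly when the minority's reserve is at least the majority's, or the majority's reserve can never bind. Every other rule can leave the minority worse off than no rule.
4. In PI's fixed-threshold model, their proposition is false without a further hypothesis. We give the necessary and sufficient one.

**Our Contributions.** The main contribution is the first finding, together with the two converses. It replaces a Gaussian, two-group statement about population shares with a distribution-free statement about the number of hires in any finite pool. The proof counts the positions that pass between each pair of groups as agreement rises, and shows that one direction always outweighs the other.

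Section 2 discusses earlier work. Section 3 gives the model, the results, and their design implications, and Section 4 concludes. All proofs are in Appendix A.

## 2 Related Work

Research on fair pipelines shows that a guarantee imposed at one stage need not survive the next (Bower et al. 2017; Dwork and Ilvento 2019). The closest paper is PI, to whom the question and the cutoff mechanism are due. Their later paper (Parasurama and Ipeirotis 2026) develops the Gaussian model further, including a version with a fixed selection volume. Its main results concern the quality of those selected from a single population. Our contribution to this literature is an exact account of how agreement affects the group composition of hires.

Theoretical work on shortlist policies usually assumes some asymmetry in how groups are evaluated. Examples are implicit bias (Kleinberg and Raghavan 2018) and unequal precision (Emelianov et al. 2020; Fershtman and Pavan 2021). Castera, Loiseau, and Pradelski (2025) study group-specific correlation between rankings in matching markets. In our model, groups differ only in size and reserves. Our third finding resembles the contrast between majority quotas and minority reserves in school choice (Kojima 2012; Hafalir, Yenmez, and Yildirim 2013). There the harm travels through competition across schools, whereas here it arises within one firm.

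We also draw on the theory of dependence orders. The order we use is that of Avérous and Dortet-Bernadet (2000). It is related to the orders of Yanagimoto and Okamoto (1969) and Lehmann (1988), and both quantile coupling and the single-crossing argument of Lemma 2 come from that tradition. Lu and Smits (2026) prove a related fact for one population: at a fixed selection rate, less noise stochastically raises the selected values. Conditioning on the best rejected score is standard for concomitants of order statistics (see Nagaraja and David 1994). These tools handle groups whose cutoffs are ordered. The new step here compares the two opposing effects that arise when the order of the cutoffs is random.

## 3 Theoretical Framework and Implications

### 3.1 Model Setup

There are $n$ applicants, divided into groups of sizes $n_g\ge1$. Each has a screening score $Q^S$ and a manager score $Q^H$. As in PI's baseline, the pairs $(Q^S,Q^H)$ are independent and identically distributed across all applicants. We assume only that both marginals are continuous.

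**Two-Stage Hiring Process.** Fix integer reserves $0\le r_g\le n_g$, a shortlist size $K$ with $\sum_g r_g\le K\le n$, and a number of positions $1\le h\le K$.

1. *Algorithmic Screening.* The top $r_g$ members of each group by $Q^S$ are shortlisted. The remaining open seats go to the remaining applicants with the highest $Q^S$.
2. *Human Evaluation.* The $h$ shortlisted candidates with the highest $Q^H$ are hired.

With two groups, women $f$ and men $m$, equal selection is $r_f=r_m=k$ and $K=2k$. The Rooney Rule is $r_f\ge1$ and $r_m=0$.

For a set $T$ of groups, let $H$ be the number of hires from $T$. Let $p_h=E[H]/h$, and let $p_a$ be the share of applicants in $T$. With two groups we take $T=\{f\}$. Without reserves, symmetry gives $p_h=p_a$.

We say that the reserves **protect** $T$ if, for every $g\in T$ and $g'\notin T$,
$$
r_{g'}=0\qquad\text{or}\qquad \bigl(r_g\ge r_{g'}\ \text{ and }\ n_g-r_g\le n_{g'}-r_{g'}\bigr). \tag{3.1}
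$$
The Rooney Rule protects women whatever the group sizes. Equal reserves protect the $j$ smallest groups for every $j$, with or without open seats.

**Agreement Between Scores.** Only ranks matter, so we replace $(Q^S,Q^H)$ by their percentiles $(X,Y)$. The joint law $C$ of $(X,Y)$ is a copula. For $c\in[0,1)$, define the pass rate
$$
\bar G_c(y)=P(Y>y\mid X>c).
$$
Primes denote the same objects under a second copula $C'$. We write $C\preceq C'$ if, for all $0\le a<b<1$ and $y,y'\in[0,1]$,
$$
\bar G_a(y)=\bar G'_a(y')\quad\Longrightarrow\quad \bar G_b(y)\le \bar G'_b(y'). \tag{3.2}
$$
This is the *right-tail-increasing (RTI) order*. It says that when the manager's bar is set to give the same pass rate in a loosely screened pool, a tightly screened pool does at least as well under $C'$.

A single copula is called RTI if $\bar G_c(y)$ is nondecreasing in $c$ for each $y$. This is a mild form of positive dependence.

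Gaussian copulas with $\theta\in[0,1]$ are RTI and increase with $\theta$ in the order $\preceq$. The same holds for $Q^H=\kappa Q^S+\varepsilon$ as $\kappa\ge0$ grows, for any continuous $Q^S$ and independent continuous noise $\varepsilon$ (Lemma 2).

### 3.2 Theoretical results

#### 3.2.1 Effects on hire diversity

> **Proposition 1.** Suppose that the reserves protect $T$ and that $C\preceq C'$. For every $K$ and $h$:
>
> (a) $p_h(C)\ge p_h(C')$.
>
> (b) If $C$ is RTI, then $E_C[\psi(H)]\ge E_{C'}[\psi(H)]$ for every nondecreasing concave $\psi$.
>
> (c) If no group outside $T$ has a reserve, then $E_C[\psi(H)]\ge E_{C'}[\psi(H)]$ for every nondecreasing $\psi$.

**Corollary.** *Consider Gaussian scores and equal selection, with $k\le n_f<n_m$ and $h<2k$. Then $p_h$ is strictly decreasing in $\theta\in[0,1]$. It starts at $p_h(0)=1/2$, and if $h\le k$ it ends at $p_h(1)=p_a$. The probability that no woman is hired is nondecreasing in $\theta$.*

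The proof is in Appendix A.2, and its idea is the following. Raise agreement gradually. A position changes hands only when a candidate who cleared a higher cutoff overtakes one who cleared a lower cutoff. Women therefore lose positions when their cutoff is lower and gain positions when it is higher. We pair each configuration of the second kind with the one in which the two cutoffs are exchanged. Condition (3.1) makes the loss at least as large as the gain in every pair.

Part (b) cannot be strengthened to first-order dominance. Take equal selection with $n_f=5$, $n_m=6$, and $k=h=2$. Both hires are women with probability $1/6$ at $\theta=0$, and with the larger probability $2/11$ at $\theta=1$.

> **Proposition 2.** For any two copulas, $C\preceq C'$ if and only if $p_h(C)\ge p_h(C')$ under equal selection for all $k\le n_f<n_m$ and all $h\le2k$.

Appendix A.3 gives the proof. A large pool can reproduce any two cutoffs and any pass rate, so every violation of (3.2) shows up in some pool.

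For example, suppose that the manager agrees perfectly with the algorithm, except that she reverses its ranking of the top $\epsilon$ fraction of the population. The Spearman correlation is $1-2\epsilon^3$, but the copula is not RTI, so it does not lie above independence in $\preceq$. By Proposition 2, some pool has $p_h>1/2$. Nearly perfect rank correlation can thus produce more diversity than independence.

#### 3.2.2 Effects of the reserve rule

> **Proposition 3.** Consider two groups with $n_f\le n_m$, and a rule under which women can be shortlisted ($r_m<K$). The following are equivalent:
>
> (i) $r_f\ge r_m$ or $n_f\le K-r_m$.
>
> (ii) For every $h$, the share $p_h$ is nonincreasing in the order $\preceq$.
>
> (iii) For every $h$, the Gaussian share $p_h(\theta)$ is nonincreasing on $[0,1]$.
>
> (iv) For every $h$ and every copula, $p_h\ge p_a$.
>
> If (i) fails and $h=K-r_m$, then $p_h(\theta)<p_h(1)=p_a$ for all $\theta<1$ sufficiently close to $1$.

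The proof is in Appendix A.4. A reserve for men is a cap on women. When agreement is high, a cap matters mainly when it excludes someone just below the hiring margin whom the manager would have preferred. If women have the tighter cap and it equals the number of positions, this costs women far more often than it costs men.

For instance, let 2 women and 18 men apply for one position, and shortlist one woman and two men. Women are 10% of applicants and a third of the shortlist. Yet for $\theta$ just below $1$, a woman is hired with probability less than 10%.

#### 3.2.3 Effects of a fixed hiring threshold

We now turn to PI's own model. Scores are standard Gaussian. An applicant of group $g$ is hired if $Q^S>\tau^S_g$ and $Q^H>\tau^H$, where the thresholds are finite and do not vary with $\theta$. Equal selection with $p_a<1/2$ gives $\tau_f^S<\tau_m^S$. Writing $P_g(\theta)=P(Q^S>\tau_g^S,\,Q^H>\tau^H)$, the female share is
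$$
p_h(\theta)=\frac{p_aP_f(\theta)}{p_aP_f(\theta)+(1-p_a)P_m(\theta)}. \tag{3.3}
$$

> **Proposition 4.** If $\tau^H\ge(\tau_f^S+\tau_m^S)/2$, the share (3.3) is strictly decreasing on $[0,1]$. Otherwise there is a $\theta^*\in(0,1)$ such that it is strictly decreasing on $[0,\theta^*]$ and strictly increasing on $[\theta^*,1]$.

Appendix A.5 contains the proof. With a fixed bar, agreement increases the number of hires from both groups. Near $\theta=1$, the additional hires come mostly from the group whose screening threshold is closer to the bar. Below the midpoint, that group is women.

PI's Proposition 1 therefore needs the midpoint condition. The simplest counterexample is $\tau^H\le\tau_f^S$. At $\theta=1$ everyone shortlisted is hired, so $p_h(1)=p_h(0)=1/2$. Their argument takes $\partial_\theta P(Q^H>\tau^H\mid Q^S=q)$ to be increasing in $q$, but for $\theta\in(0,1)$ this quantity is positive for large $q$ and tends to zero. Our Proposition 1 shows that their conclusion is correct once the number of positions is held fixed.

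### 3.3 Implications for Algorithm Design

**Choosing an algorithm.** Under a protecting rule, an algorithm that is lower in $\preceq$ gives weakly more diversity for every shortlist size and number of positions. Under positive dependence, it also weakly lowers the risk of hiring nobody from the protected groups. For Gaussian scores it is enough to compare $\theta$. Otherwise, a firm should compare the pass-rate curves in (3.2).

**Choosing a rule.** Equal selection and the Rooney Rule never lower the minority's expected share below its applicant share, whatever the dependence between scores. Dividing the seats in proportion to the applicant pool lacks this guarantee. If $r_g=Kn_g/n$ with $n_f<n_m$ and $K<n$, condition (i) of Proposition 3 fails.

## 4 Discussion and Conclusion

The claim that agreement between algorithm and manager erodes shortlist policies holds well beyond the Gaussian model, and it holds exactly in finite pools. Three conditions determine its scope:

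- Agreement must increase in the RTI order.
- The minority must not face a tighter binding cap than the majority.
- The number of positions should be fixed. With a fixed bar instead, the Gaussian conclusion requires the midpoint condition.

### Limitations and Future Directions

All groups in our model have the same score distribution, so the results isolate the effect of the policy and do not cover biased evaluations. With more than two groups, we prove that (3.1) is sufficient but do not characterize all rules with the monotonicity property. We also do not address hire quality. Combining these results with the quality analysis of Parasurama and Ipeirotis (2026) is a natural next step.

## Appendix A: Proofs

### A.1 Setup, Definitions, and Key Identities

**Setup.** Ties have probability zero and are ignored. Let $G_c=1-\bar G_c$, which is a continuous distribution function. For $u\in(0,1)$, let $q_c(u)=\inf\{y:G_c(y)\ge u\}$.

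**Key Identities.**

1. We have $G_c(q_c(u))=u$, so $q_c$ is strictly increasing. Also, $q_c(u)\le y$ if and only if $u\le G_c(y)$.

2. For $a<b$, put $\rho=(1-b)/(1-a)$. Since $\{X>b\}\subset\{X>a\}$, every Borel set $B$ satisfies
$$
P(Y\in B\mid X>a)\ge\rho\,P(Y\in B\mid X>b). \tag{A.1}
$$
In particular, if $\bar G_a(y)\in\{0,1\}$, then $\bar G_b(y)=\bar G_a(y)$.

3. With binomial coefficients equal to zero outside their usual range, integers $s\ge0$, $i$, $j$ satisfy
$$
i\le j\ \text{ and }\ i+j\ge s\quad\Longrightarrow\quad\binom si\ge\binom sj. \tag{A.2}
$$
This is trivial if $j>s$. Otherwise $0\le s-j\le i\le j$, and it follows from symmetry and unimodality.

**Definitions.** Call a set $S$ of $K$ applicants *admissible* if it contains $k_g\ge r_g$ members of each group $g$. Let $A_g$ be the highest $X$ among members of $g$ outside $S$, or $0$ if there are none. Put $A=\max_gA_g$, and define the *cutoffs*
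$$
c_g=\begin{cases}A_g&\text{if }k_g=r_g,\\ A&\text{if }k_g>r_g.\end{cases}
$$
We write $c_i$ for the cutoff of applicant $i$'s group.

**Lemma 1.** *An admissible set $S$ is the shortlist if and only if $X_i>c_i$ for all $i\in S$.*

*Proof.* Suppose that $S$ is the shortlist. Within each group, its members outrank the rejected applicants. If $k_g>r_g$, the lowest shortlisted member of $g$ holds an open seat, and so outranks every rejected applicant.

Conversely, suppose that the inequalities hold. Then $S$ contains the top $k_g$ members of each group, including all reserve holders. Its other members belong to groups with $k_g>r_g$, so they outrank everyone outside $S$. They therefore take the open seats. ∎

**Lemma 2.**

*(a) If $C$ is RTI and $C\preceq C'$, then $C'$ is RTI.*

*(b) Every copula satisfies $C\preceq C^+$, where $C^+$ is the copula with $Y=X$.*

*(c) Let $Q^H=\kappa Q^S+\varepsilon$, with $Q^S$ and $\varepsilon$ independent and continuous. The copulas are RTI and increase in $\preceq$ with $\kappa\ge0$. If $Q^S$ and $\varepsilon$ are Gaussian and $\kappa<\kappa'$, the inequality in (3.2) is strict whenever the common pass rate lies in $(0,1)$.*

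*Proof.* (a) Given $a<b$ and $y'$, choose $y$ with $\bar G_a(y)=\bar G'_a(y')$. Then $\bar G'_b(y')\ge\bar G_b(y)\ge\bar G_a(y)=\bar G'_a(y')$.

(b) By (A.1), $\bar G_b\le\min\{1,\bar G_a/\rho\}$, and $C^+$ attains equality.

(c) Let $\kappa<\kappa'$. By Identity 2, we may assume that the common pass rate lies in $(0,1)$. The percentiles $y,y'$ then correspond to finite thresholds $t,t'$ for $Q^H$. Let $x_a<x_b$ be the thresholds for $Q^S$ corresponding to $a,b$, and let $F$ be the law of $Q^S$. The function
$$
D(x)=P(\varepsilon>t'-\kappa'x)-P(\varepsilon>t-\kappa x)
$$
is nonpositive below $x_*=(t'-t)/(\kappa'-\kappa)$ and nonnegative above it.

The premise of (3.2) says that $\int_{x_a}^\infty D\,dF=0$. If $x_b\ge x_*$, then $\int_{x_b}^\infty D\,dF\ge0$ directly. Otherwise this integral equals $-\int_{x_a}^{x_b}D\,dF\ge0$. This proves (3.2). In the Gaussian case $D$ vanishes only at $x_*$, so the inequality is strict. Finally, $\kappa=0$ gives independence, which is RTI, so (a) applies. ∎

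The Gaussian copula with correlation $\theta<1$ corresponds to $\kappa=\theta/\sqrt{1-\theta^2}$, and $\theta=1$ gives $C^+$.

For two copulas $C,C'$, a number $\lambda\in[0,1]$, and a uniform variable $U$, define
$$
q_c^\lambda=(1-\lambda)q_c+\lambda q'_c,\qquad s_c(\lambda,y)=P\bigl(q_c^\lambda(U)>y\bigr).
$$

**Lemma 3.** *Fix $a<b$ and $(\lambda,y)$, and put*
$$
\alpha_1=(1-a)s_a,\quad\alpha_0=(1-a)(1-s_a),\quad\beta_1=(1-b)s_b,\quad\beta_0=(1-b)(1-s_b).
$$
*Then $\alpha_0\ge\beta_0$ and $\alpha_1\ge\beta_1$. If $C$ and $C'$ are RTI, then also $\alpha_1\beta_0\le\alpha_0\beta_1$.*

*Proof.* By (A.1), $G_a(q_b(u))\ge\rho u$, so $q_a(\rho u)\le q_b(u)$. At $y_0=q_a(1-\rho+\rho u)$, (A.1) gives $\rho(1-u)=\bar G_a(y_0)\ge\rho\bar G_b(y_0)$, so $q_b(u)\le y_0$. The same bounds hold for $C'$, and therefore
$$
q_a^\lambda(\rho u)\le q_b^\lambda(u)\le q_a^\lambda(1-\rho+\rho u).
$$
The map $u\mapsto\rho u$ thus sends $\{q_b^\lambda\le y\}$ into $\{q_a^\lambda\le y\}$, which gives $1-s_a\ge\rho(1-s_b)$. Likewise, $u\mapsto1-\rho+\rho u$ sends $\{q_b^\lambda>y\}$ into $\{q_a^\lambda>y\}$, which gives $s_a\ge\rho s_b$. These are the first two claims. If both copulas are RTI, then $q_a^\lambda\le q_b^\lambda$. Hence $s_a\le s_b$, which is the third claim. ∎

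### A.2 Proof of Proposition 1

Let $\psi$ be nondecreasing, and put $\Delta\psi(j)=\psi(j+1)-\psi(j)\ge0$. For part (a), take $\psi(j)=j$. We write $E_C[\psi(H)]-E_{C'}[\psi(H)]$ as a sum over pairs of groups and show that each term is nonnegative.

**1. Condition on the rejected applicants.** Let $\mathcal D$ record the shortlist $S$ and the scores $X_j$ for $j\notin S$. By Lemma 1, $\mathcal D$ has density
$$
\prod_g(1-c_g)^{k_g} \tag{A.3}
$$
with respect to counting measure on admissible sets and Lebesgue measure on the rejected scores. This density does not depend on the copula. Lemma 1 also shows that, given $\mathcal D$, the scores $Y_i$ for $i\in S$ are independent with distribution functions $G_{c_i}$.

**2. Couple the two models.** Let the $U_i$ be independent uniform variables, independent of $\mathcal D$. Assign to each $i\in S$ the line
$$
Y_i(\lambda)=q_{c_i}^\lambda(U_i),\qquad 0\le\lambda\le1.
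$$
The top $h$ lines at $\lambda=0$ have the law of the hires under $C$. At $\lambda=1$ they have the law of the hires under $C'$.

Given $\mathcal D$, each $Y_i(\lambda)$ has a continuous distribution for every fixed $\lambda$. So almost surely there are no ties at $\lambda=0$ or $\lambda=1$, and two lines cross at most once. By conditioning on two lines, we also see that almost surely no third line passes through their crossing point.

Lines with equal cutoffs do not cross. Suppose that $c_i=a<b=c_j$ and $Y_j(0)>Y_i(0)$. Identity 1 and (3.2) give
$$
U_j>G_b(q_a(U_i))\ge G'_b(q'_a(U_i)),
$$
so $Y_j(1)>Y_i(1)$. Hence, at every crossing, the line with the higher cutoff overtakes the other.

**3. Decompose the change.** Call a crossing *pivotal* if exactly $h-1$ other lines lie above it, and let $M$ count those of them that belong to $T$. The set of top $h$ lines changes only at pivotal crossings, where the overtaking line replaces the overtaken one.

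For distinct groups $e,e'$, let $\Lambda(e,e')$ be the expected sum of $\Delta\psi(M)$ over pivotal crossings at which a line of $e$ is overtaken by a line of $e'$. Telescoping gives
$$
E_C[\psi(H)]-E_{C'}[\psi(H)]=\sum_{g\in T,\ g'\notin T}\bigl[\Lambda(g,g')-\Lambda(g',g)\bigr]. \tag{A.4}
$$

A contribution to $\Lambda(e,e')$ requires $c_e<c_{e'}\le A$, and hence $k_e=r_e$. If $r_{g'}=0$, it follows that $\Lambda(g',g)=0$, so the bracket is nonnegative. This proves (c).

For (a) and (b), fix $g\in T$ and $g'\notin T$ with $r_{g'}\ge1$, and write $d_e=n_e-r_e$. By (3.1),
$$
r_g\ge r_{g'}\ge1,\qquad d_g\le d_{g'}.
$$
It remains to show that $\Lambda(g,g')\ge\Lambda(g',g)$. Below, $(e,e')$ stands for either $(g,g')$ or $(g',g)$.

**4. Describe both directions by the same variables.** Let $\xi$ be the part of $\mathcal D$ that concerns groups other than $g$ and $g'$. It determines three quantities:

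- the number $L\ge r_g+r_{g'}$ of seats held jointly by $g$ and $g'$;
- the number $N=n_g+n_{g'}-L$ of their rejected members;
- the highest rejected score $z$ in the other groups, with $z=0$ if there is none.

Let $x_1>\dots>x_N$ be the rejected scores in $g\cup g'$, and set $x_{N+1}=0$. Put
$$
b=\begin{cases}x_1&\text{if }L=r_g+r_{g'},\\ \max\{x_1,z\}&\text{if }L>r_g+r_{g'}.\end{cases}
$$

Consider a configuration with $k_e=r_e$, and define $t\in\{1,\dots,N+1\}$ by $c_e=A_e=x_t$. We claim that $c_e<c_{e'}$ if and only if $x_t<b$, and that then $c_{e'}=b$. If $L>r_g+r_{g'}$, this holds because $k_{e'}>r_{e'}$, so $c_{e'}=A=b$. If $L=r_g+r_{g'}$, then $c_{e'}=A_{e'}$, which exceeds $x_t$ exactly when $t\ge2$, and in that case equals $x_1$.

The cutoffs of all other groups depend only on $\xi$ and $A=\max\{x_1,z\}$. So, given $(\xi,x,t)$ with $x_t<b$, both directions have the same low cutoff $a=x_t$, the same high cutoff $b$, and the same cutoffs elsewhere.

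**5. Count the configurations.** Let $\nu_e(t)$ be the number of ways to allot $d_e$ of the $N$ rejected scores to group $e$ so that $A_e=x_t$:
$$
\nu_e(t)=\binom{N-t}{d_e-1}\quad(t\le N),\qquad \nu_e(N+1)=\mathbf 1\{d_e=0\}.
$$
We must choose the shortlisted members of $e$ and $e'$, one crossing line from each, and an assignment of the scores $x$ to the rejected applicants. The number of choices is
$$
\binom{n_e}{r_e}\binom{n_{e'}}{L-r_e}\,r_e(L-r_e)\,d_e!\,(N-d_e)!\,\nu_e(t)
=\frac{n_g!\,n_{g'}!}{(L-2)!}\binom{L-2}{r_e-1}\nu_e(t).
$$
If $d_e>N$, there are no such configurations, and the right side is also zero.

Since $r_{g'}\le r_g\le L-r_{g'}$, symmetry and unimodality give
$$
\binom{L-2}{r_g-1}\ge\binom{L-2}{r_{g'}-1}. \tag{A.5}
$$
We also have
$$
\nu_g(t)\ge\nu_{g'}(t)\qquad\text{whenever }x_t<b. \tag{A.6}
$$
For $t=N+1$, this follows from $d_g\le d_{g'}$. For $t\le N$, Step 4 shows that either $N=d_g+d_{g'}$ and $t\ge2$, or $N\le d_g+d_{g'}-1$. In both cases $N-t\le(d_g-1)+(d_{g'}-1)$, so (A.2) applies.

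**6. Write both directions as integrals.** For $a<b$, let $\mu_{ab}$ be the subprobability law of the crossing point $(\lambda,y)$ of two independent lines with cutoffs $a$ and $b$. Given this point, each other line $l$ lies above it independently, with probability $s_{c_l}(\lambda,y)$.

Suppose that $h_0$ lines from groups other than $g,g'$ lie above the point, and that $M_0$ of them belong to $T$. The law of $(h_0,M_0)$ is the same in both directions. Put
$$
\eta=h-1-h_0,\qquad w(j)=\Delta\psi(M_0+j)\quad(0\le j\le\eta).
$$
The function $w$ is nonnegative. It is constant in case (a) and nonincreasing in case (b).

There remain $L-2$ lines in $g\cup g'$. Split their indices into four blocks, with
$$
|I_1|=|I_2|=r_{g'}-1,\qquad|I_3|=r_g-r_{g'},\qquad|I_4|=L-r_g-r_{g'},
$$
and assign the blocks as follows.

| Direction | Lines with cutoff $a$ | Lines with cutoff $b$ |
|---|---|---|
| $(g,g')$ | $I_1\cup I_3$, in group $g$ | $I_2\cup I_4$, in group $g'$ |
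| $(g',g)$ | $I_1$, in group $g'$ | $I_2\cup I_3\cup I_4$, in group $g$ |

Let $v\in\{0,1\}^{L-2}$ indicate which of these lines lie above the point, and let $\ell_j=\sum_{l\in I_j}v_l$. Attach to each line its factor $1-a$ or $1-b$ from (A.3). In the notation of Lemma 3, the two directions receive the weights
$$
V_{gg'}=\sum_{|v|=\eta}\ \prod_{l\in I_1\cup I_3}\alpha_{v_l}\prod_{l\in I_2\cup I_4}\beta_{v_l}\cdot w(\ell_1+\ell_3),
$$
$$
V_{g'g}=\sum_{|v|=\eta}\omega(v)\,w(\ell_2+\ell_3+\ell_4),\qquad\text{where }\ \omega(v)=\prod_{l\in I_1}\alpha_{v_l}\prod_{l\notin I_1}\beta_{v_l}.
$$
Here $|v|=\sum_lv_l$, and empty sums are zero. Combining this with Steps 4 and 5,
$$
\Lambda(e,e')=\int\sum_{t:\,x_t<b}\binom{L-2}{r_e-1}\nu_e(t)\,(1-x_t)(1-b)\left(\int E[V_{ee'}]\,d\mu_{x_tb}\right)d\pi(\xi,x). \tag{A.7}
$$
The expectation is over $(h_0,M_0)$. The measure $\pi$ has density
$$
\frac{n_g!\,n_{g'}!}{(L-2)!}\prod_{o\ne g,g'}(1-c_o)^{k_o}
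$$
with respect to counting and Lebesgue measure on $(\xi,x)$. It is the same in both directions.

**7. Show that $V_{gg'}\ge V_{g'g}$.** By Lemma 3, replacing $\alpha$ by $\beta$ on $I_3$ cannot increase $V_{gg'}$. Since $w$ is nonincreasing, dropping $\ell_4$ cannot decrease $V_{g'g}$. Hence
$$
V_{gg'}-V_{g'g}\ge\sum_{|v|=\eta}\omega(v)\bigl[w(\ell_1+\ell_3)-w(\ell_2+\ell_3)\bigr].
$$
In case (a), the right side is zero.

In case (b), let $v^*$ be $v$ with the blocks $I_1$ and $I_2$ exchanged. The right side equals
$$
\sum_{|v|=\eta,\ \ell_1<\ell_2}\bigl[\omega(v)-\omega(v^*)\bigr]\bigl[w(\ell_1+\ell_3)-w(\ell_2+\ell_3)\bigr].
$$
The second bracket is nonnegative. The first is a nonnegative multiple of
$$
(\alpha_0\beta_1)^{\ell_2-\ell_1}-(\alpha_1\beta_0)^{\ell_2-\ell_1}.
$$
Both copulas are RTI by Lemma 2(a), so this is nonnegative by Lemma 3.

**8. Conclusion.** By (A.5), (A.6), and Step 7, each factor in (A.7) is at least as large for $(g,g')$ as for $(g',g)$. All factors are nonnegative. Every bracket in (A.4) is therefore nonnegative. ∎

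**Proof of the Corollary.** Take $\theta<\theta'<1$ and $\psi(j)=j$. Here $L=2k$, $d_f<d_m$, and $N=d_f+d_m$. At $t=d_m+1\ge2$, we have $\nu_f(t)=1$ and $\nu_m(t)=0$. It suffices to show that this term of (A.7) is positive in direction $(f,m)$.

For $a<b$, the lines $q_a^\lambda(U_1)$ and $q_b^\lambda(U_2)$ cross whenever
$$
G'_b(q'_a(U_1))<U_2<G_b(q_a(U_1)).
$$
This event has positive probability by Lemma 2(c), so $\mu_{ab}\ne0$. Each $q_c^\lambda$ is an increasing bijection of $(0,1)$, so $\alpha_0,\alpha_1,\beta_0,\beta_1>0$ at every crossing point. Since $0\le\eta=h-1\le L-2$, we get $V_{fm}>0$. Thus $p_h(\theta)>p_h(\theta')$. The case $\theta'=1$ follows by passing through an intermediate correlation.

At $\theta=0$, the hires form a uniformly random subset of the shortlist, so $p_h=1/2$. At $\theta=1$ with $h\le k$, the hires are the top $h$ applicants, so $p_h=p_a$. The last claim is part (b) with $\psi(j)=\min\{j,1\}$. ∎

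### A.3 Proof of Proposition 2

Proposition 1(a) gives one implication. For the other, we show that any violation of (3.2) reverses the comparison in a large pool.

**1. Compute the limit.** Fix $0\le a<b<1$ and $\gamma\in(0,2)$. Take
$$
n_f=\lceil k/(1-a)\rceil,\qquad n_m=\lceil k/(1-b)\rceil,\qquad h=\lfloor\gamma k\rfloor.
$$
For large $k$, these satisfy $k\le n_f<n_m$ and $1\le h\le2k$. Let $y$ satisfy $\bar G_a(y)+\bar G_b(y)=\gamma$. All error terms below are in probability as $k\to\infty$.

The shortlisted women and the women with $X>a$ form nested sets, whose sizes differ by $o(k)$ by the law of large numbers. So $k\bar G_a(y)+o(k)$ shortlisted women have $Y>y$. Likewise, $k\bar G_b(y)+o(k)$ shortlisted men do. The hires and the shortlisted candidates with $Y>y$ are then nested sets whose sizes differ by $o(k)$. By bounded convergence,
$$
E_C[H]/k\longrightarrow\bar G_a(y).
$$

**2. Use the violation.** Suppose that $\bar G_a(y)=\bar G'_a(y')$ but $\bar G_b(y)>\bar G'_b(y')$. By Identity 2, the common value lies in $(0,1)$. Hence $\gamma=\bar G_a(y)+\bar G_b(y)$ lies in $(0,2)$.

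By continuity, there is $y''<y'$ with $\bar G'_a(y'')+\bar G'_b(y'')=\gamma$. The interval $(y'',y']$ has positive mass under $G'_a$ or $G'_b$. By (A.1), it has positive mass under $G'_a$ in either case. Thus $\bar G'_a(y'')>\bar G_a(y)$, and Step 1 gives $p_h(C')>p_h(C)$ for large $k$. ∎

### A.4 Proof of Proposition 3

Put $u_f=K-r_m$ and $u_m=K-r_f$, so that $k_g\le u_g$. We use the following observation:

$(\star)$ *If a member of group $g$ is among the top $K$ applicants by $X$ and is rejected, then $k_g=u_g$.*

Indeed, otherwise the other group exceeds its reserve. By Lemma 1, all $K$ shortlisted candidates would then outrank this applicant.

**1. Perfect agreement.** Let $W$ be the number of women among the top $h$ applicants by $X$, so that $E[W]=hp_a$. Under $C^+$ and any reserves,
$$
H=W+(h-W-u_m)^+-(W-u_f)^+. \tag{A.8}
$$
To see this, suppose first that the top $h$ applicants are all shortlisted. Then $H=W$, and both positive parts vanish. Suppose next that a man among them is rejected. By $(\star)$, exactly $u_m$ men are shortlisted. They all outrank him, so they are all hired and $h-W>u_m$. Thus $H=h-u_m$ and $W<h-u_m\le u_f$, which gives (A.8). The case of a rejected woman is symmetric.

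**2. Condition (i) implies the others.** If $n_f\le K-r_m$, the shortlist for reserves $(r_f,0)$ always contains at least $r_m$ men. By Lemma 1, it is also the shortlist for $(r_f,r_m)$, so we may replace $r_m$ by $0$. We may therefore assume that $r_f\ge r_m$.

Since $n_f\le n_m$, condition (3.1) holds. Proposition 1 gives (ii), and Lemma 2 shows that (ii) implies (iii).

The number $h-W$ of men among the top $h$ stochastically dominates $W$, because $n_m\ge n_f$. Also $u_m\le u_f$. So (A.8) gives $p_h(C^+)\ge p_a$, and (iv) follows from (ii) and Lemma 2(b).

**3. Set up the converse.** Suppose that $r_f<r_m$ and $n_f>K-r_m$. Take $h=K-r_m$. Then
$$
1\le h<K,\qquad n_f\ge h+1,\qquad u_f=h,\qquad u_m\ge h+1.
$$
By (A.8), $p_h(1)=p_a$.

For $0<\theta<1$, rescale the manager's score to $Q^H_i=Q^S_i+\sigma Z_i$. Here $\sigma=\sqrt{1-\theta^2}/\theta$, and all the $Q_i^S$ and $Z_i$ are independent standard normal variables. Let $S^\circ$ be the top $K$ applicants by $Q^S$, and let $H^\circ$ be the number of women who would be hired from $S^\circ$. By symmetry, $E[H^\circ]=hp_a$. We compare $H$ with $H^\circ$ as $\sigma\to0$.

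**4. Losses have probability at least of order $\sigma^2$.** Let $\sigma\le1$. Fix two women $i_1,i_2$, a man $j$, and $h-1$ further women. Consider the event on which:

- $Q_j^S\in[0,1]$, $\;Q^S_{i_2}-Q^S_j\in(0,\sigma)$, and $Q^S_{i_1}-Q^S_{i_2}\in(0,\sigma)$;
- the $h-1$ further women have $Q^S>10$, and all remaining applicants have $Q^S<-10$;
- $Z_j\in[4,5]$, $\;Z_{i_2}\in[6,7]$, and every other $Z$ lies in $[0,1]$.

Its probability is at least $c\sigma^2$, where $c>0$ does not depend on $\sigma$.

On this event, the manager ranks the $h-1$ further women first, then $i_2$, then $j$. The top $h+1$ applicants by $Q^S$ are women, the last being $i_2$. They all lie in $S^\circ$, so $H^\circ=h$. The actual shortlist $S$ excludes $i_2$ because $u_f=h$, and includes $j$ because $r_m\ge1$. So $j$ is hired, and $H\le h-1$.

**5. Gains have probability $O(\sigma^3)$.** Suppose that $H>H^\circ$. Both $S$ and $S^\circ$ consist of the top members of each group. Replacing shortlisted women by men cannot increase the number of women hired, so $S$ has more women than $S^\circ$. By $(\star)$, $S$ has $u_m\ge h+1$ men. Therefore $S^\circ$ has at least $h+2$ men.

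Some woman $i$ is hired from $S$ but not from $S^\circ$. Some man $j$ is hired from $S^\circ$ but not from $S$. Let $q$ be the screening score of the $h$-th best man by $Q^S$, and let $\delta=2\sigma\max_l|Z_l|$. The manager preserves the order of any two applicants whose screening scores differ by more than $\delta$. The $h$ best men are on both shortlists, so $Q_i^S\ge q-\delta$ and $Q_j^S\ge q-\delta$. There are two cases.

- If $i\notin S^\circ$, the $(h+2)$-th best man outranks her. So she and the men of ranks $h+1$ and $h+2$ have screening scores in $[q-\delta,q]$.
- If $i\in S^\circ$, then $Q_i^H<Q_j^H$. Since $i$ is hired from $S$ and $j$ is not, we have $j\notin S$. His rank among men is thus at least $h+2$, so the men of ranks $h+1$ and $h+2$ have screening scores in $[q-\delta,q]$. Also $Q_i^S\le Q_j^S+\delta\le q+\delta$.

In both cases, three applicants have screening scores within $\delta$ of a fourth. The normal density is below $1/2$, and $\delta$ is independent of the screening scores. A union bound gives
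$$
P(H>H^\circ)\le n^4E[\delta^3]=O(\sigma^3).
$$

**6. Conclusion.** Steps 4 and 5 give $E[H]-hp_a\le-c\sigma^2+O(\sigma^3)$, which is negative for small $\sigma$. So $p_h(\theta)<p_a=p_h(1)$ for all $\theta<1$ close to $1$. Hence (ii), (iii), and (iv) all fail. ∎

### A.5 Proof of Proposition 4

Write $t=\tau^H$, $\bar\tau=(\tau_f^S+\tau_m^S)/2$, and $\Delta=\tau_m^S-\tau_f^S>0$. Let $\phi$ and $\bar\Phi$ be the standard normal density and tail function. The share (3.3) is a strictly decreasing function of $R=P_m/P_f$, which is continuous on $[0,1]$. We find the sign of $R'$ using the auxiliary function from l'Hospital-type monotonicity rules (see Pinelis 2006).

**1. Differentiate.** Plackett's (1954) identity states that $P_g'(\theta)=\phi_2(\tau_g^S,t;\theta)$, where $\phi_2$ is the standard bivariate normal density with correlation $\theta$. Define
$$
B(\theta)=\frac{P_m'}{P_f'}=\exp\left(\Delta\,\frac{\theta t-\bar\tau}{1-\theta^2}\right),\qquad J=BP_f-P_m.
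$$
Then $R'=P_f'J/P_f^2$ has the sign of $J$. Also $J'=B'P_f$, which has the sign of
$$
\chi(\theta)=t(1-\theta)^2+2\theta(t-\bar\tau).
$$

**2. Evaluate at zero.** The ratio $\bar\Phi(s)/\phi(s)=\int_0^\infty e^{-su-u^2/2}\,du$ is strictly decreasing in $s$. Hence
$$
J(0)=\bar\Phi(t)\,\phi(\tau_m^S)\left[\frac{\bar\Phi(\tau_f^S)}{\phi(\tau_f^S)}-\frac{\bar\Phi(\tau_m^S)}{\phi(\tau_m^S)}\right]>0.
$$

**3. The case $t\ge\bar\tau$.** If $t\ge0$, then $\chi\ge0$, so $J\ge J(0)>0$. If $t<0$, then $\theta t\ge t\ge\bar\tau$, so $B\ge1$ and $J\ge P_f-P_m>0$. In both cases $R'>0$ on $[0,1)$, and $p_h$ is strictly decreasing.

**4. The case $t<\bar\tau$.** If $t\le0$, then $\chi<0$ on $(0,1)$. If $t>0$, then $\chi$ decreases strictly from a positive value to a negative one. So $J$ increases on an initial interval, possibly empty, and then decreases strictly.

As $\theta\to1$, we have $B\to0$, so $J\to-P_m(1)<0$. Since $J(0)>0$, the function $J$ has exactly one zero $\theta^*\in(0,1)$. It is positive before $\theta^*$ and negative after. Therefore $p_h$ decreases strictly on $[0,\theta^*]$ and increases strictly on $[\theta^*,1]$. ∎
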